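# Online De-noising on Unknown Algebraic Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online de-noising, without feedback, of points that lie on an unknown algebraic variety in $\mathbb R^d$. The clean sequence is arbitrary, fixed in advance, and bounded in norm by $R$. The noise is white Gaussian with known variance $\sigma^2$. For each $p\le d$ we give a filter that uses $d^{O(p)}$ expected arithmetic operations per round. If the clean points span $H$ dimensions in the feature space of the degree-$p$ polynomial kernel, its expected squared error is $O(\sigma^2pH^{1/p})$ per round, plus a one-time cost of $\sigma^2d^{O(p^3)}\log(2+R/\sigma)$. On any variety of dimension $k\ge1$ and degree at most $\Delta$ this yields $O(\sigma^2\min\{d,k+\log\Delta\})$ per round, at a cost quasi-polynomial in $d$ and $\Delta$. This rate is minimax optimal up to a universal constant. No smoothness, separation or sampling condition is needed.

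## 1 Introduction and Problem Setting

A subspace tracker cleans a stream of vectors by projecting each of them on an estimate of the signal subspace. Crammer [1] analyzed this task in a model where the learner receives no feedback and is charged for its distance from the clean point. For every orthogonal projection $Q$, the matrices $P_t$ of his gradient algorithm satisfy
$$\sum_t\|P_tx_t-Qx_t\|^2\le \operatorname{rank}(Q)\max_t\|x_t\|^2+\sum_t\|x_t-Qx_t\|^2 .$$
He also showed that the updates can be run with Mercer kernels, and asked about affine subspaces.

Two gaps remain. The right side is at least the loss of returning the input unchanged, so the bound does not certify that any noise is removed. Also, with a kernel the output is a feature vector and not a point. We therefore ask what a subspace in feature space is worth. If the clean points span few dimensions under a polynomial kernel, how much noise can an efficient online filter remove?

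Formally, an adversary fixes $y_1,\dots,y_T\in\mathbb R^d$ with $\|y_t\|\le R$. On round $t$ the filter sees $x_t=y_t+\sigma\nu_t$, where the $\nu_t$ are independent standard Gaussian vectors. It outputs $\hat y_t$ and suffers the unobserved loss $\|\hat y_t-y_t\|^2$. It knows $\sigma$ and $R$ and may randomize. As in semi-stochastic de-noising [2], and unlike [1], the noise is random, while the signal has no statistical model. Returning the input costs $\sigma^2d$ per round.

For a nonempty set $V\subseteq\mathbb R^d$, let $H_p(V)$ be the dimension of the space of polynomials of degree at most $p$, restricted to $V$. This is the Hilbert function of $V$. It equals the dimension spanned by $V$ under the kernel $(1+\langle y,y'\rangle)^p$. Our main result, Theorem 3, gives a filter that does not know $V$ and, whenever all $y_t\in V$, satisfies
$$\mathbb E\sum_{t=1}^T\|\hat y_t-y_t\|^2\le C\sigma^2\,pH_p(V)^{1/p}\,T+\sigma^2d^{Cp^3}\log(2+R/\sigma), \tag{1}$$
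where $C$ is universal. For fixed $p$ the filter runs in polynomial time.

On a variety of dimension $k\ge1$ and degree $\Delta$, the rate in (1) is $O(\sigma^2\Delta^{1/p}(k+p))$. At $p\approx\log_2 2\Delta$ it becomes $O(\sigma^2(k+\log\Delta))$. When $k+\log\Delta\le d$, this cannot be improved in the worst case even if the variety is known. The variety may be singular or reducible, and the sequence may jump between components on every round.

Filters that choose a matrix $P_t$ before seeing $x_t$ cannot achieve this. If $y_t$ is a uniformly random coordinate vector of length $\sigma\sqrt d$, their expected loss is $\sigma^2(\|P_t-I\|_F^2+\|P_t\|_F^2)\ge\sigma^2d/2$. On these $d$ points, (1) gives the rate $O(\sigma^2\log d)$.

The main difficulty is the logarithmic dependence on $R/\sigma$. The noise in a feature of degree $p$ can be as large as $\sigma R^{p-1}$, while structure at the noise scale may show up only at size $\sigma^p$. Averaging away this discrepancy takes polynomially many rounds in $R/\sigma$. We avoid estimating the feature subspace. Sec. 2 tracks a single equation of a random projection of the data, with accuracy measured locally. Sec. 3 shows that one such equation per projection, however it is chosen, suffices for a semidefinite program to de-noise. Sec. 4 combines the two parts, and Sec. 5 gives lower bounds.

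Earlier work on nonlinear de-noising is either geometric or algebraic. Geometric methods, such as manifold fitting [3] and robust subspace clustering [4], need conditions on reach or angles and on how the points are sampled. Algebraic methods include kernel PCA de-noising [5], generalized PCA [6], subspace clustering under non-degeneracy conditions [7], and estimation of equations from a debiased moment matrix [8]. Ongie et al. [9] arrive at the quantity $k\Delta^{1/p}$ by a parameter count for matrix completion. For finite $V$, similar trade-offs are known from sum-of-squares algorithms for Gaussian mixtures [10, 11].

The closest work is that of Diakonikolas and Kane [12]. They learn nearly vanishing polynomials by deconvolving moments, observe that their zero set has dimension $O(pH^{1/p})$, and cover it explicitly. We borrow the deconvolution and the dimension count. A cover, however, has size exponential in the dimension. We know of no earlier method, online or batch, that attains the rate $\sigma^2(k+\log\Delta)$ on every variety with time and sample size quasi-polynomial in $d$ and $\Delta$.

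**Notation:** Throughout, $d\ge2$ and $1\le p\le d$, and all implied constants are universal. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. Running time counts real arithmetic operations. In the proofs of Secs. 2–4 we choose units so that $2\sigma^2=1$. The filter draws its own standard Gaussian $\zeta_t$ and forms
$$a_t=x_t+\sigma\zeta_t=y_t-v_t,\qquad b_t=x_t-\sigma\zeta_t=y_t+g_t .$$
Then $v_t$ and $g_t$ are independent standard Gaussian vectors. Since $a_t$ is known, it remains to estimate $v_t$.

## 2 Tracking a Single Equation

Fix an integer $r$ with $p\le r\le7d$, and put $n=10^6r$. A *frame of order $r$* consists of a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times n}$ and independent uniform unit vectors $\omega_1,\dots,\omega_r\in\mathbb R^n$. It defines vectors $e_j=\Gamma\omega_j/\|\Gamma\|_F$ of norm at most one, and features
$$\psi_J(v)=\prod_{j\in J}\langle e_j,v\rangle,\qquad J\subseteq\{1,\dots,r\},\quad |J|\le p .$$
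Let $N=d^{O(p)}$ be their number and $\psi(v)\in\mathbb R^N$ the feature vector.

Translations act linearly on these features: $\psi(a+v)=A_a\psi(v)$. The $(J,J')$ entry of $A_a$ is $\psi_{J\setminus J'}(a)$ if $J'\subseteq J$, and zero otherwise. We have
$$A_a^{-1}=A_{-a},\qquad \|A_a\|_F\le N(1+\|a\|)^p. \tag{2}$$

For a polynomial $f$, let $\hat f(w)=\mathbb E_\zeta f(w+\mathrm i\zeta)$ with $\zeta$ standard Gaussian. This replaces monomials by products of Hermite polynomials, and $\mathbb E_g\hat f(v+g)=f(v)$. Apply it to each entry of $\psi\psi^\top$ at $w=b_t-a_t=v_t+g_t$. The result is a computable real symmetric matrix $\hat B_t$ with
$$\mathbb E[\hat B_t\mid v_t]=\psi(v_t)\psi(v_t)^\top,\qquad \mathbb E\|\hat B_t\|^4\le d^{O(p)} . \tag{3}$$
The moment bound holds because each entry is at most $\mathbb E_\zeta(1+\|w\|+\|\zeta\|)^{2p}$ in absolute value.

> **Parameters:** a frame; $0<\gamma\le1$
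>
> **Initialize:** $S_1=I$
>
> **Loop:** For $t=1,2,\dots$
> - Set $A_t=A_{a_t}$, $\;Z_t=\operatorname{Tr}(A_t^\top S_t^{-1}A_t)$, $\;W_t=A_t^\top S_t^{-1}A_t/Z_t$.
> - Output the polynomial $\kappa_t(v)=\psi(v)^\top W_t\psi(v)$.
> - Set $U_t=\gamma\hat B_t+\gamma^2\hat B_t^2$ and $S_{t+1}=S_t+A_tU_tA_t^\top/Z_t$.
>
> **Fig. 1.** The equation tracker

The tracker is shown in Fig. 1. Its aim is to make $\kappa_t(v_t)$ small. This is informative because $W_t$ is positive semidefinite (PSD) with trace one in coordinates centered at $a_t$. The polynomial $\kappa_t$ is an inverse Christoffel function [13], and the division by $Z_t$ plays the role of Forster's rescaling [14].

### 2.1 Analysis

As in [1], the update is additive and may be indefinite, yet positivity is preserved.

**Lemma 1.** *Every $S_t$ is positive definite, and*
$$\log\det S_{t+1}-\log\det S_t\ge\gamma\operatorname{Tr}(W_t\hat B_t)-\|U_t\|^2 .$$

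*Proof.* Let $Y=S_t^{-1/2}A_t/\sqrt{Z_t}$, so that $Y^\top Y=W_t$ and $\|Y\|_F=1$. Then $S_{t+1}=S_t^{1/2}(I+X)S_t^{1/2}$ with $X=YU_tY^\top$. Since $x+x^2\ge-1/4$, we have $U_t\succeq-I/4$ and hence $X\succeq-I/4$. This proves positivity by induction.

Apply $\log(1+x)\ge x-x^2$ to the eigenvalues of $X$. The bound follows from $\operatorname{Tr}X=\operatorname{Tr}(W_tU_t)\ge\gamma\operatorname{Tr}(W_t\hat B_t)$ and $\|X\|_F\le\|U_t\|$. ∎

**Theorem 1.** *Fix a frame and a nonempty set $V$ with $H_p(V)<N$. Let $\delta_t=\min\{1,\operatorname{dist}(y_t,V)\}$. For every $m\ge1$,*
$$\mathbb E\sum_{t=1}^m\kappa_t(v_t)\le d^{O(p)}\Big(\gamma m+\frac{\log(m(2+R))}{\gamma}+\sum_{t=1}^m\delta_t^2\Big).$$

*Proof.* The matrix $W_t$ does not depend on $g_t$. Lemma 1 and (3) therefore give
$$\gamma\,\mathbb E\sum_t\kappa_t(v_t)\le\mathbb E\log\det S_{m+1}+d^{O(p)}\gamma^2m. \tag{4}$$
We bound the determinant by following one direction. Since $N>H_p(V)$, there is a unit vector $c$ such that $\langle c,\psi\rangle$ vanishes on $V$. Put $q_t=c^\top S_tc$, $c_t=A_t^\top c$ and $\bar c_t=c_t/\|c_t\|$. Writing $c_t=(A_t^\top S_t^{-1/2})S_t^{1/2}c$ shows that
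$$\|A_t^{-1}\|^{-2}\le\|c_t\|^2\le Z_tq_t . \tag{5}$$

For $y'\in V$, the vector $\bar c_t$ is orthogonal to $\psi(y'-a_t)=\psi(v_t+y'-y_t)$. If $\delta_t<1$ we compare $\psi(v_t)$ with these vectors, and otherwise we use its norm. In both cases
$$|\langle\bar c_t,\psi(v_t)\rangle|\le p\sqrt N(2+\|v_t\|)^p\,\delta_t .$$
Given $a_t$ and the earlier rounds, the expected increment of $q_t$ is
$$\frac{\|c_t\|^2}{Z_t}\Big(\gamma\langle\bar c_t,\psi(v_t)\rangle^2+\gamma^2\,\mathbb E\big[\|\hat B_t\bar c_t\|^2\mid a_t\big]\Big).$$
The first factor is at most $q_t$ by (5). The second is nonnegative and independent of $q_t$. As $q_1=1$, we obtain for all $t\le m$
$$\mathbb Eq_t\le e^\Theta,\qquad \Theta=d^{O(p)}\Big(\gamma\sum_{s\le m}\delta_s^2+\gamma^2m\Big).$$

This one direction controls the entire matrix. By (5),
$$\operatorname{Tr}S_{t+1}-\operatorname{Tr}S_t\le q_t\,\|U_t\|\,\|A_t\|_F^2\,\|A_t^{-1}\|^2 .$$
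The factor multiplying $q_t$ is independent of $q_t$, and by (2) and (3) its mean is at most $(d(2+R))^{O(p)}$. Hence $\mathbb E\operatorname{Tr}S_{m+1}\le me^\Theta(d(2+R))^{O(p)}$. By Jensen's inequality, $\mathbb E\log\det S_{m+1}\le N\log\mathbb E\operatorname{Tr}S_{m+1}$. Substituting in (4) completes the proof. ∎

The bound depends on $R$ only through a logarithm. In exchange, we have no control over which equation the tracker reports, and that equation may change on every round.

## 3 Projection Based Decoder

We now fix a round and an order $r$. Suppose that $M$ trackers with independent frames report $\kappa^1,\dots,\kappa^M$, all nearly zero at an unknown point $v^*$. We observe $w=v^*+g$ and would like to project $w$ on the common near-zero set. We use the sum-of-squares relaxation of this projection.

A *pseudo-expectation* is a linear functional $\mathcal L$ on polynomials in $v\in\mathbb R^d$ of degree at most $4p$, such that $\mathcal L1=1$ and $\mathcal Lh^2\ge0$ whenever $\deg h\le2p$. Let $\mathcal K_0$ be the set of pseudo-expectations with $\mathcal L\|v\|^{2j}\le(2d)^{2j}$ for $1\le j\le2p$. The decoder is shown in Fig. 2. Its output always has norm at most $2d$.

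> **Input:** $\kappa^1,\dots,\kappa^M$; tolerance $\eta>0$; vector $w$
>
> **Initialize:** $\mathcal K=\{\mathcal L\in\mathcal K_0:\mathcal L\kappa^i\le\eta\text{ for all }i\}$
>
> **Loop:** For $\mu=0,1,\dots,\lceil(\|w\|+d)^2\rceil+1$
> - Look for $\mathcal L\in\mathcal K$ with $\mathcal L[(\mu-\|v-w\|^2)h^2]\ge0$ whenever $\deg h\le2p-1$.
> - If one is found, return $\hat v=\mathcal Lv$.
>
> **Return:** $\hat v=0$
>
> **Fig. 2.** The decoder

### 3.1 Analysis

Fix $v^*$ with $\|v^*\|\le d$, and write $u=v-v^*$. We use three standard facts (see [15]).

**(P1)** $(\mathcal L[fh])^2\le\mathcal Lf^2\cdot\mathcal Lh^2$ when $f$ and $h$ have degree at most $2p$.

**(P2)** A nonnegative binary form is a sum of squares. So for $f,f'$ of degree at most two and $0<\lambda<1$, we may apply $\mathcal L$ to the inequalities
$$f'^{\,2p}\ge f^{2p}+2pf^{2p-1}(f'-f),\qquad (f+f')^{2p}\le\lambda^{1-2p}f^{2p}+(1-\lambda)^{1-2p}f'^{\,2p}.$$
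It follows that $|f|_{\mathcal L}=(\mathcal Lf^{2p})^{1/2p}$ is a seminorm on such polynomials, and that $|\mathcal Lf|\le|f|_{\mathcal L}$.

**(P3)** If $h$ is a product of $j$ forms $\langle e,u\rangle$ with $\|e\|\le1$, then $\|u\|^{2j}-h^2$ is a sum of squares, and likewise with $v$ in place of $u$. If $f$ and $f'$ are sums of squares, so is $2^{p-1}(f^p+f'^{\,p})-(f+f')^p$, as one sees by expanding in $f+f'$ and $f-f'$.

Let $\mathcal L\in\mathcal K_0$. By (P1) and (P3), its absolute value on a product of $j\le4p$ such forms in $v$ is at most $(2d)^j$. In particular $\mathcal K_0$ is compact. Expanding $u=v-v^*$ gives
$$|\mathcal Lh|\le\rho:=(3d)^{4p} \tag{6}$$
for every product $h$ of at most $4p$ such forms in $u$.

Below, $\mathcal K$ is any subset of $\mathcal K_0$ defined by finitely many non-strict linear inequalities. Put $s(\mathcal L)=(\mathcal L\|u\|^{2p})^{1/2p}$ and
$$F(g)=\sup_{\mathcal L\in\mathcal K}\frac{|\langle g,u\rangle|_{\mathcal L}}{1+s(\mathcal L)},$$
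with $F=0$ if $\mathcal K$ is empty. Call $\mathcal K$ *wide* if $\Pr[F(g)>10\sqrt n]\ge1/2$ for a standard Gaussian $g$, and *narrow* otherwise.

**Lemma 2.** *Suppose that $\kappa^i(v^*)\le\eta/2$ for all $i$ and that the set $\mathcal K$ of Fig. 2 is narrow. Then on input $w=v^*+g$ the decoder satisfies $\mathbb E_g\|\hat v-v^*\|^2\le500n$.*

*Proof.* Evaluation at $v^*$ is feasible for $\mu=\lceil\|g\|^2\rceil+1$. So the decoder stops with some $\mathcal L$ and $\mu\le\|g\|^2+2$. Let $f=\|u\|^2$ and $f'=2\langle g,u\rangle+2$. Then
$$f'-f=(\|g\|^2+2-\mu)+(\mu-\|v-w\|^2).$$
As $f^{2p-1}$ is a sum of squares, $\mathcal L[f^{2p-1}(f'-f)]\ge0$. With $s=s(\mathcal L)$, facts (P1) and (P2) give
$$s^2\le|f|_{\mathcal L}\le|f'|_{\mathcal L}\le2F(g)(1+s)+2 .$$
Hence $s\le2F(g)+2$. By (P2) and (P3), $\|\hat v-v^*\|=\|\mathcal Lu\|\le s$.

The same facts show that $F$ is a seminorm with $F(g)\le\|g\|$, so $F$ is 1-Lipschitz. Gaussian concentration about the median gives $\Pr[F>10\sqrt n+x]\le\frac12e^{-x^2/2}$ for $x\ge0$. Therefore $\mathbb E(2F+2)^2\le(20\sqrt n+4)^2\le500n$. ∎

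The search in Fig. 2 need not decide feasibility exactly. It only has to succeed at $\mu=\lceil\|g\|^2\rceil+1$ under the hypotheses of the lemma. In that case the constraints hold with slack on a cube about $v^*$ of side $\eta\,d^{-O(p)}/(1+\|w\|)$. The moments of the uniform distribution on this cube are the center of a feasible ball of radius $(\eta/(d(1+\|w\|)))^{O(p^2)}$. The ellipsoid method [16] thus finds a feasible point in time polynomial in $d^p$, $M$, $\log(1/\eta)$ and $\log(2+\|w\|)$.

It remains to show that the reported equations make $\mathcal K$ narrow. The first step is in the spirit of Dvoretzky's theorem: a wide set has many independent moments even after a random projection. Let $\mathcal C$ be the convex hull of $\mathcal K\cup-\mathcal K$, and put
$$z=\Gamma^\top u/\|\Gamma\|_F,\qquad D=\binom{n+p}{p}\binom{r+p}{p},\qquad\tau_0=\frac{1}{25\,(20dn^2)^{p}} .$$

**Lemma 3.** *Let $\mathcal K$ be wide. With probability at least $1/4$ over $\Gamma$, the following holds. For every linear space $\mathcal A$ of polynomials of degree at most $4p$ with $\dim\mathcal A\le D$, some $\Lambda\in\mathcal C$ vanishes on $\mathcal A$ and has $\|\Lambda(z^{\otimes2p})\|\ge\tau_0$.*

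*Proof.* Let $\theta$ be an independent uniform unit vector in $\mathbb R^n$. Given $\theta$, the vector $g=\Gamma\theta$ is standard Gaussian and independent of $\Gamma'=\Gamma(I-\theta\theta^\top)$. Also $\|\Gamma^\top u\|^2=\langle g,u\rangle^2+\|\Gamma'^\top u\|^2$.

When $F(g)>10\sqrt n$, let $\mathcal L_g$ be the first member of a fixed dense sequence in $\mathcal K$ with
$$\chi:=\mathcal L_g\langle g,u\rangle^{2p}>(100n)^p(1+s(\mathcal L_g))^{2p}.$$
Call $(\Gamma,\theta)$ *successful* if, in addition, $\mathcal L_g\|\Gamma'^\top u\|^{2p}\le\chi$. The polynomial $\mathbb E_{\Gamma'}\|\Gamma'^\top u\|^{2p}$ equals $\|u\|^{2p}$ times a constant that is at most $(2n)^p$. By Markov's inequality, success has probability at least $\frac12\cdot\frac{49}{50}=0.49$.

On success put $\Lambda_\theta=\mathcal L_g/\chi$, which lies in $\mathcal C$ since $\chi\ge1$. Otherwise put $\Lambda_\theta=0$. Let $X_\theta=\Lambda_\theta((\Gamma^\top u)^{\otimes2p})$. On success,
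$$\langle X_\theta,\theta^{\otimes2p}\rangle=1,\qquad\|X_\theta\|\le\Lambda_\theta\|\Gamma^\top u\|^{2p}\le2^p. \tag{7}$$
The first inequality holds because $X_\theta$, read as an $n^p\times n^p$ matrix, is PSD, so its Frobenius norm is at most its trace. The second is (P3).

With probability at least $0.32$ over $\Gamma$, the conditional probability of success is at least $1/4$. With probability at least $0.95$ we have $\|\Gamma\|_F^2\le20dn$. Both hold with probability at least $1/4$, and we fix such a $\Gamma$.

Now read $X_\theta$ as a vector. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_\theta X_\theta X_\theta^\top$, and let $\Pi$ project on its top $D$ eigenvectors. We have $\sqrt D\le(2e\sqrt{nr}/p)^p<n^p$. For an independent copy $\theta'$ we have $\mathbb E\langle\theta,\theta'\rangle^{4p}\le(4p-1)!!/n^{2p}\le(2p/n)^{2p}$. Cauchy–Schwarz for the Frobenius inner product gives
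$$\mathbb E\|\Pi\theta^{\otimes2p}\|^2\le\sqrt D\,\big(\mathbb E\langle\theta,\theta'\rangle^{4p}\big)^{1/2}\le(4e/1000)^p .$$
Splitting $X_\theta$ along $\Pi$ and using (7), we get
$$\tfrac14\le\mathbb E\langle X_\theta,\theta^{\otimes2p}\rangle\le(16e/1000)^{p/2}+n^p\sqrt{\lambda_{D+1}}\le0.21+n^p\sqrt{\lambda_{D+1}} .$$

So there is a $(D+1)$-dimensional space of functions $\varphi(\theta)$ on which $\|\mathbb E[\varphi X_\theta]\|\ge n^{-p}(\mathbb E\varphi^2)^{1/2}/25$. It contains a $\varphi$ with $\mathbb E\varphi^2=1$ for which $\Lambda=\mathbb E[\varphi\Lambda_\theta]$ vanishes on $\mathcal A$. Since $\mathbb E|\varphi|\le1$, we have $\Lambda\in\mathcal C$. Dividing by $\|\Gamma\|_F^{2p}$ gives the bound. ∎

The next lemma is the heart of the argument. It says that a wide set violates *every* equation that a random frame can express. The proof is a quantitative form of generic coordinate arguments such as Noether normalization. Related singular value bounds for random tensor lifts appear in [17].

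**Lemma 4.** *There is $\tau\in(0,1]$, depending only on $d$ and $p$, with $1/\tau\le d^{O(p^3)}$, such that the following holds. If $\mathcal K$ is wide, then with probability at least $1/8$ over the frame, every PSD matrix $W$ of trace one satisfies*
$$\max_{\mathcal L\in\mathcal K}\mathcal L[\psi(v)^\top W\psi(v)]\ge\tau .$$

*Proof.* Fix $\Gamma$ as in Lemma 3, and note that $\psi_J(u)=\prod_{j\in J}\langle\omega_j,z\rangle$. Set
$$\tau_1=\tau_0n^{-p},\qquad\alpha=\big(2N(2p+1)(2n^{1/4})^p\big)^{-2},\qquad\epsilon=\min\Big\{\frac{\tau_1}{2\rho},\frac{\alpha}{2Nn^{p/2}}\Big\}.$$
All three are at least $d^{-O(p)}$.

*Step 1: a functional for each feature and scale.* Fix $J$ with $q=|J|\le p$, and an integer $l\in[3p+1,5p+1]$. Put $\lambda=\epsilon^l$. All choices in this step depend only on the $\omega_j$ with $j\notin J$. They are choices from semialgebraic families, so they can be made measurably.

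Choose an orthonormal basis of $\mathbb R^n$ whose first $r$ vectors span a space containing these $\omega_j$. Call the first $r$ coordinates of $z$ in this basis *inner*, and the rest *outer*. For a monomial $f$ in these coordinates, let $\iota(f)$ be its number of inner factors, counted with multiplicity.

Let $\mathcal A$ be spanned by the monomials of degree at most $2p$ with fewer than $p$ outer factors. Each of them is a monomial of degree at most $p$ times an inner monomial of degree at most $p$. Hence $\dim\mathcal A\le D$. Take $\Lambda$ from Lemma 3. Some monomial $f$ of degree $2p$ then has $|\Lambda f|\ge\tau_1$.

Give each monomial the weight $\lambda^{\deg f}\epsilon^{-\iota(f)}$, which is multiplicative and at most one. Among monomials of degree at most $3p$, let $f_0$ maximize the weight times $|\Lambda f|$. The maximum is at least $\lambda^{2p}\tau_1$, so
$$|\Lambda f_0|\ge\lambda^{2p}\tau_1. \tag{8}$$
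By (6), a monomial of degree above $2p$ scores at most $\lambda^{2p+1}\epsilon^{-3p}\rho<\lambda^{2p}\tau_1$. Thus $\deg f_0\le2p$. Since $\Lambda$ vanishes on $\mathcal A$, the monomial $f_0$ has at least $p$ outer factors.

Write $f_0=hf_1$, where $f_1$ consists of $q$ outer factors, and define $\Lambda'f=\Lambda(hf)/\Lambda f_0$. Then $\Lambda'f_1=1$. By maximality, $|\Lambda'f|\le\lambda^{q-\deg f}\epsilon^{\iota(f)}$ for monomials of degree at most $p$. Every monomial of $\psi_{J'}(u)$ has at least $|J'\setminus J|$ inner factors, and the absolute coefficients sum to at most $n^{p/2}$. Therefore
$$|\Lambda'\psi_{J'}(u)|\le n^{p/2}\lambda^{q-|J'|}\epsilon^{|J'\setminus J|}\qquad\text{for all }|J'|\le p. \tag{9}$$

*Step 2: the diagonal term is not small.* The quantity $\Lambda'\psi_J(u)$ is a multilinear form in $(\omega_j)_{j\in J}$, and its coefficients are independent of these vectors. Its norm, meaning its supremum over unit vectors, is at least $\Lambda'f_1=1$.

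Substituting $\omega$ for the first argument of a form leaves a form whose norm is at least $|\langle\omega,e\rangle|$ times the original norm, where $e$ is the first vector of a maximizer. A uniform unit vector satisfies $\Pr[|\langle\omega,e\rangle|\le x]\le x\sqrt n$, so $\mathbb E|\langle\omega,e\rangle|^{-1/2}\le2n^{1/4}$. Substituting the arguments one at a time gives $\mathbb E|\Lambda'\psi_J(u)|^{-1/2}\le(2n^{1/4})^p$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$|\Lambda'\psi_J(u)|\ge\alpha\qquad\text{for all }N(2p+1)\text{ pairs }(J,l). \tag{10}$$
Assume this event from now on.

*Step 3: isolating one coefficient.* Let $f=\langle c,\psi(u)\rangle$ with $c\ne0$, and put $c^{(q)}=\max_{|J|=q}|c_J|$. The largest maximizer $q$ of $c^{(q)}\epsilon^{-lq}$ is nondecreasing in $l$ and takes at most $p+1$ values. Among the $2p+3$ integers in $[3p,5p+2]$, there are therefore three consecutive ones $l-1,l,l+1$ with the same maximizer $q$. With $\lambda=\epsilon^l$, this implies
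$$c^{(q')}\lambda^{q-q'}\le\epsilon\,c^{(q)}\quad(q'\ne q),\qquad c^{(q)}\ge\lambda^p\|c\|/\sqrt N .$$

Choose $J$ of size $q$ with $|c_J|=c^{(q)}$, and use the functional of the pair $(J,l)$. By (9), each $J'\ne J$ contributes at most $n^{p/2}\epsilon c^{(q)}$ to $|\Lambda'f|$. With (10) this gives $|\Lambda'f|\ge\alpha c^{(q)}/2$. By (8),
$$|\Lambda(hf)|\ge\frac{\alpha\tau_1\lambda^{3p}}{2\sqrt N}\|c\|\ge d^{-O(p^3)}\|c\| .$$
Since $\Lambda\in\mathcal C$, some $\mathcal L\in\mathcal K$ obeys the same bound. By (P1) and (6),
$$\mathcal Lf^2\ge(\mathcal L[hf])^2/\rho\ge d^{-O(p^3)}\|c\|^2 .$$

Finally, $W\succeq c'c'^\top/N$ for some unit vector $c'$. We have $\langle c',\psi(v)\rangle=\langle c,\psi(u)\rangle$ with $c=A_{v^*}^\top c'$, and $\|c\|\ge d^{-O(p)}$ by (2). The lemma follows. ∎

**Theorem 2.** *There is $M=d^{O(p)}$ such that the following holds with $\eta=\tau/\sqrt M$. Fix $v^*$ with $\|v^*\|\le d$, and draw $M$ independent frames of order $r$, with feature maps $\psi^i$. Let $\kappa^i=(\psi^i)^\top W^i\psi^i$, where $W^i$ is any PSD matrix of trace one determined by frame $i$. Then the set $\mathcal K$ of Fig. 2 is wide with probability at most $d^{-3}$.*

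*Proof.* Let $\mathcal K_i$ be the subset of $\mathcal K_0$ defined by the first $i$ constraints. Call $i$ *cutting* if $\mathcal L\kappa^i\ge\tau$ for some $\mathcal L\in\mathcal K_{i-1}$. We count cutting indices with the determinant potential used in online regression [18].

Identify $\kappa^i$ with its coefficient vector, and $\mathcal L$ with its vector of moments of degree at most $2p$. These vectors have dimension $D'=d^{O(p)}$ and norm at most some $\beta=d^{O(p)}$. Put
$$G_i=(\eta/\beta)^2I+\sum_{j\le i}\kappa^j(\kappa^j)^\top .$$
Each $\mathcal L\in\mathcal K_{i-1}$ has $0\le\mathcal L\kappa^j\le\eta$ for $j<i$, so $\mathcal L^\top G_{i-1}\mathcal L\le M\eta^2=\tau^2$. If $i$ is cutting, Cauchy–Schwarz gives $(\kappa^i)^\top G_{i-1}^{-1}\kappa^i\ge1$, and so $\det G_i\ge2\det G_{i-1}$. The number of cutting indices is thus at most
$$D'\log_2(1+M^2\beta^4/\tau^2).$$
Since $\log(1/\tau)=O(p^3\log d)$, this is at most $M/16$ for a large enough $M=d^{O(p)}$.

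By Lemma 4, the event "$\mathcal K_{i-1}$ is narrow or $i$ is cutting" has probability at least $1/8$ given the earlier frames. If $\mathcal K_M$ is wide then so is every $\mathcal K_i$, and at most $M/16$ of these events occur. By the Azuma–Hoeffding inequality this has probability at most $e^{-M/128}\le d^{-3}$. ∎

## 4 Adapting to the Rank

The order $r$ acts as a regularization parameter. It must be large enough for an equation to exist, and the decoder's error grows linearly with it. The trackers can estimate their own losses without bias, so we select $r$ by online gradient descent [19].

The complete filter is shown in Fig. 3. There $C_1=5\cdot10^8$, and $M$ and $\eta$ come from Theorem 2. The remaining parameters are set in the proof below and depend only on $d$, $p$ and $R/\sigma$.

> **Parameters:** $p$; step sizes $\gamma,\xi$; block length $m$
>
> **Initialize, and again after every $m$ rounds:** For each $r\in\{p,\dots,7d\}$, start $M$ trackers with independent frames of order $r$. Let $\pi$ be uniform over the orders.
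>
> **Loop:** On round $t$
> - Receive $x_t$, form $a_t$ and $b_t$, and collect the polynomials $\kappa_t^{r,i}$.
> - For each $r$, run the decoder on $(\kappa_t^{r,i})_{i\le M}$ and $w=b_t-a_t$ to get $\hat v_{t,r}$.
> - Output $\hat y_t=a_t+\sum_r\pi_r\hat v_{t,r}$.
> - Set $\hat\ell_{t,r}=C_1r+(18d^2/\eta)\sum_i\operatorname{Tr}(W_t^{r,i}\hat B_t^{r,i})$.
> - Replace $\pi$ by the Euclidean projection of $\pi-\xi\hat\ell_t$ on the simplex, and update the trackers.
>
> **Fig. 3.** The filter

**Theorem 3.** *Let $y_1,\dots,y_T$ be any fixed sequence with $\|y_t\|\le R$, observed in independent $N(0,\sigma^2I)$ noise. The filter of Fig. 3 uses $d^{O(p)}$ expected arithmetic operations per round. For every interval $\mathcal I$ of rounds and every nonempty $V\subseteq\mathbb R^d$,*
$$\mathbb E\sum_{t\in\mathcal I}\|\hat y_t-y_t\|^2\le C\sigma^2pH_p(V)^{1/p}|\mathcal I|+d^{Cp^3}\Big(\sigma^2\log\big(2+\tfrac R\sigma\big)+\sum_{t\in\mathcal I}\min\{\sigma^2,\operatorname{dist}(y_t,V)^2\}\Big),$$
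*where $C$ is a universal constant.*

*Proof.* Let $\mathcal F_t$ be generated by the frames, the earlier rounds and $a_t$. By (3),
$$\ell_{t,r}:=\mathbb E[\hat\ell_{t,r}\mid\mathcal F_t]=C_1r+\frac{18d^2}\eta\sum_i\kappa_t^{r,i}(v_t).$$
Let $E_{t,r}$ be the event that $\|v_t\|\le d$ and the decoder's set at order $r$ is wide for $v^*=v_t$. We claim that
$$\mathbb E\big[\|\hat v_{t,r}-v_t\|^2\mid\mathcal F_t\big]\le\ell_{t,r}+9d^2\,\mathbf 1_{E_{t,r}}+9\|v_t\|^4/d^2. \tag{11}$$
Recall that $\|\hat v_{t,r}\|\le2d$. If $\|v_t\|>d$, the last term covers the error. Otherwise the error is at most $9d^2$. This is covered by the middle term on $E_{t,r}$, and by $\ell_{t,r}$ if some $\kappa_t^{r,i}(v_t)>\eta/2$. In the remaining case Lemma 2 gives the bound $500n=C_1r$, because $g_t$ is independent of $\mathcal F_t$.

The frames are independent of all the $a_s$ and $b_s$. Given these vectors, each $W_t^{r,i}$ is determined by its own frame. Theorem 2 therefore gives $\Pr[E_{t,r}]\le d^{-3}$. There are at most $7d$ orders, and $\mathbb E\|v_t\|^4\le2d^2$. Let $\pi_t$ be the weights on round $t$, which are $\mathcal F_t$-measurable. Convexity and (11) yield
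$$\mathbb E\|\hat y_t-y_t\|^2\le\mathbb E\langle\pi_t,\ell_t\rangle+81. \tag{12}$$

By (3), $\mathbb E\|\hat\ell_t\|^2\le K_1$ for some $K_1=d^{O(p^3)}$. Set $\xi=1/K_1$. Over a complete block, projected gradient descent satisfies, for every $r$,
$$\sum_t\big(\langle\pi_t,\hat\ell_t\rangle-\hat\ell_{t,r}\big)\le\frac1\xi+\frac\xi2\sum_t\|\hat\ell_t\|^2 .$$
Taking expectations,
$$\mathbb E\sum_t\langle\pi_t,\ell_t\rangle\le\mathbb E\sum_t\ell_{t,r}+K_1+m. \tag{13}$$

Let $H=H_p(V)$ and take $r=\lceil pH^{1/p}\rceil$. Since $1\le H\le\binom{d+p}p\le(2ed/p)^p$, this order lies in $[p,7d]$. Moreover $N>\binom rp\ge(r/p)^p\ge H$, so Theorem 1 applies to every tracker of order $r$. For some $K_2=d^{O(p^3)}$, which we take to be at least one,
$$\mathbb E\sum_t\ell_{t,r}\le C_1rm+K_2\Big(\gamma m+\frac{\log(m(2+R))}\gamma+\sum_t\delta_t^2\Big).$$
Set $\gamma=1/K_2$. Choose an integer $m\le d^{O(p^3)}\log(2+R)$ such that $K_1+K_2^2\log(m(2+R))\le m$. With (12) and (13), every complete block satisfies
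$$\mathbb E\sum_t\|\hat y_t-y_t\|^2\le(C_1r+84)m+K_2\sum_t\delta_t^2. \tag{14}$$

An interval consists of complete blocks and at most $2m$ other rounds. Each of those rounds costs at most $\mathbb E(2d+\|v_t\|)^2\le9d^2$. Summing and restoring the units proves the bound.

There are $d^{O(p)}$ trackers, each costing $d^{O(p)}$ operations. The vector $w$ has law $N(0,2I)$, so by the discussion after Lemma 2 the expected cost of the decoders is also $d^{O(p)}$. ∎

As in [1], the target $V$ appears only in the analysis, and the bound holds for all targets at once. We now specialize it.

Say that $V$ is a variety of dimension at most $k$ and degree at most $\Delta$ if it consists of the real points of a complex algebraic set whose irreducible components have dimension at most $k$ and degrees summing to at most $\Delta$. A union of $\Delta$ affine subspaces of dimension $k$ is an example.

**Corollary 1.** *In the setting of Theorem 3, let all $y_t$ lie on an unknown variety of dimension at most $k$ and degree at most $\Delta$, where $1\le k\le d$. Then (1) holds with first term $O(\sigma^2\Delta^{1/p}(k+p)T)$. Given $\Delta$, there is a filter that uses $d^{O(\log2\Delta)}$ expected operations per round and has expected loss at most*
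$$O\big(\sigma^2\min\{d,\,k+\log\Delta\}\big)\,T+\sigma^2d^{O(\log^32\Delta)}\log(2+R/\sigma).$$

*Proof.* Chardin [20] proved that the Hilbert function at $p$ of an irreducible projective variety of dimension $k$ and degree $\Delta$ is at most $\Delta\binom{k+p}p$. Apply this to the projective closure of each component and sum. This gives $pH_p(V)^{1/p}\le e\Delta^{1/p}(k+p)$. For the second claim take $p=\lceil\log_22\Delta\rceil$, or return the input if this number exceeds $d$. ∎

The same filter follows a model that drifts or switches.

**Corollary 2.** *In the setting of Theorem 3, let $y_t\in V_t$ with $H_p(V_t)\le H$ for all $t$. Let $P=\sum_{t<T}\min\{\sigma,\operatorname{haus}(V_t,V_{t+1})\}$, where $\operatorname{haus}$ is the Hausdorff distance. Then the expected loss is at most*
$$C\sigma^2pH^{1/p}T+d^{O(p^3)}\log(2+R/\sigma)\,(\sigma^2+\sigma P).$$

*Proof.* Apply (14) to each complete block, with $V$ the set at its first round. Within the block, $\delta_t^2\le\delta_t$, and $\delta_t$ is at most $\sqrt2$ times the block's share of $P$. Sum over the blocks, and bound the remaining rounds as before. ∎

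## 5 Lower Bounds

Both rates are optimal up to constants whenever they improve on $\sigma^2d$. The additive term cannot be removed either.

**Theorem 4.** *Let $R\ge\sigma\sqrt d$, and consider any online filter, with any running time.*

*(a) If $H\ge6^p$, some sequence with $H_p(\{y_t\})\le H$ forces expected loss at least $\sigma^2T\min\{d,pH^{1/p}\}/70$.*

*(b) If $k\le d$, some sequence on a variety of dimension $k$ and degree at most $\Delta$ forces expected loss at least $\sigma^2T\min\{d,k+\lfloor\log_2\Delta\rfloor\}/7$, even if the variety is known.*

*(c) Suppose the expected loss is at most $C\sigma^2pH_p(\{y_t\})^{1/p}T+\sigma^2K_0$ for all $T$ and all sequences of norm at most $R$. If $d\ge28Cp$, then*
$$K_0\ge\frac d{14}\max\Big\{\Big\lfloor\Big(\frac d{14Cp}\Big)^p\Big\rfloor,\ \Big\lfloor\log_4\frac R{\sigma\sqrt d}\Big\rfloor\Big\}.$$

*Proof.* Suppose a uniform sign is observed in Gaussian noise, with total squared signal-to-noise ratio at most $16/15$. Any estimate has squared error at least one with probability at least $\Pr[N(0,1)>\sqrt{16/15}]>1/7$. Hence, if the $y_t$ are independent and uniform on the cube $Q_j=\{\pm\sigma\}^j\times\{0\}^{d-j}$, the expected loss is at least $\sigma^2jT/7$. Some fixed sequence is then at least as bad.

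For (a), take $j=\min\{d,\lfloor pH^{1/p}/5\rfloor\}$. Then $H_p(Q_j)\le(e(j+p)/p)^p\le H$ and $j\ge\min\{d,pH^{1/p}\}/10$.

For (b), take $j=\min\{d,k+\lfloor\log_2\Delta\rfloor\}$. The cube lies in a fixed union of $2^{j-k}\le\Delta$ affine subspaces of dimension $k$.

For (c), it suffices to exhibit $T$ rounds with expected loss at least $\sigma^2dT/7$ and $CpH_p^{1/p}\le d/14$. For $T=\lfloor(d/(14Cp))^p\rfloor$, draw the points from $Q_d$ and use $H_p\le T$.

For $T=\lfloor\log_4(R/(\sigma\sqrt d))\rfloor$, let $y_t=\sigma\sum_{j\le T}4^{t-j}\varepsilon_j$, with independent uniform $\varepsilon_j\in\{\pm1\}^d$. These points have norm at most $R$ and lie on a line, so $H_p\le p+1\le2^p$. On round $t$, reveal every $\varepsilon_j$ with $j\ne t$. Each coordinate of $\varepsilon_t$ has then been observed with total squared signal-to-noise ratio $\sum_{s\le t}16^{s-t}\le16/15$. The round therefore costs at least $\sigma^2d/7$. ∎

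To summarize, under Gaussian noise a subspace of dimension $H\ge6^p$ in the degree-$p$ feature space is worth an effective dimension of order $\min\{d,pH^{1/p}\}$, and an online filter attains this without feedback. The result is theoretical: the constants are large and we have not implemented the filter. Three questions remain. The exponent of the additive term lies between order $p$ and order $p^3$. The coefficient of the distance term in Theorem 3 is $d^{O(p^3)}$, and we do not know whether it can be made constant. Finally, we do not know whether the rate $\sigma^2(k+\log\Delta)$ can be reached at a cost polynomial in $d$ and $\Delta$.
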